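# Limits of the calculus of strong approximations: Clarke's Jacobian extends to two-valued but not to three-valued Lipschitz multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh and Tung stated union, intersection, product and chain rules for strong approximations of set-valued mappings. We ask how far such rules can hold for a set of linear mappings determined by the multifunction itself. We work with calm multifunctions between Euclidean spaces and allow a convex hull in the chain rule. The set must be nonempty, and must lie in Clarke's Jacobian when the mapping is single-valued and Lipschitz.

Such a derivative exists on the class generated by the Lipschitz multifunctions with at most two values. It does not exist for those with at most three values, although a directionwise chain rule survives for all finite-valued Lipschitz multifunctions. Even the directionwise rule is impossible in a class containing $t\mapsto[0,1]t$. For a nonempty compact set $K$ of matrices, the class generated by $x\mapsto Kx$ and the single-valued Lipschitz mappings carries such a derivative if and only if all Cartesian powers of $K$ have Hausdorff dimension zero.

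**Keywords:** Strong approximations, generalized Jacobian, chain rule, Lipschitz multifunctions, multiple-valued functions, Hausdorff dimension

**Mathematics Subject Classification:** 49J52, 49J53, 26E25, 28A78

## 1. Introduction

Approximations, introduced in [1, 10], replace the derivative of a mapping by a set of linear mappings. They were extended to multifunctions in [11]. In [12], Khanh and Tung derived optimality conditions from them and stated union, intersection, product and chain rules for strong approximations (Propositions 2.6 and 2.9 there).

A multifunction has many approximations, and the outcome of an optimality test depends on which one is used. The natural improvement is to attach one approximation to each multifunction, so that every computation by the rules gives an upper estimate of that same set. For single-valued Lipschitz mappings Clarke's Jacobian does this, with a convex hull in the chain rule [4, 7].

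The theories of [12] and [16] allow a multifunction to have many derivatives. Those of [8] and [15] use positively homogeneous multifunctions in place of sets of linear mappings. Almgren's multiple-valued functions have derivatives almost everywhere and satisfy chain rules [2, 5], but their values carry multiplicities. We know of no earlier result deciding whether Clarke's Jacobian and its calculus extend to multifunctions.

We find two exact thresholds for such an extension, in the sense of Definition 1.2 below. Among Lipschitz multifunctions, two values are admissible and three are not. Among the multifunctions $x\mapsto Kx$ with $K$ compact, the admissible ones are those for which every power of $K$ has Hausdorff dimension zero.

The first threshold has a topological precedent. Brouwer's theorem holds for continuous multifunctions with at most two values and fails with three [9, 14]; see also [3]. Our construction was suggested by the duplication argument for spaces of finite subsets in [6].

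Section 2 constructs the derivative for finite-valued Lipschitz multifunctions. Section 3 shows that no definition can satisfy the product and chain rules for three values. Section 4 treats infinite values. We first fix the setting.

All spaces are Euclidean, $B$ is the closed unit ball, and $\mathrm{co}$, $\overline{\mathrm{co}}$ denote the convex hull and its closure. We consider multifunctions $F:\mathbb R^n\to2^{\mathbb R^m}$ with nonempty values which are calm at $(0,0)$, that is, $F(x)\subseteq L\|x\|B$ near $0$ for some $L$. Two multifunctions agreeing near $0$ are identified. The Lipschitz property refers to the Hausdorff distance.

A set $A\subseteq L(\mathbb R^n,\mathbb R^m)$ is a *strong approximation* of $F$ if $F(x)\subseteq Ax+o(\|x\|)B$. We write $(F\times G)(x)=F(x)\times G(x)$ and $(G\circ F)(x)=\bigcup_{y\in F(x)}G(y)$. For a single-valued Lipschitz $f$, Clarke's Jacobian at $0$ is
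$$Jf=\bigcap_U\overline{\mathrm{co}}\{f'(x):x\in U,\ f'(x)\text{ exists}\},$$
where $U$ runs over the small open balls centered at $0$.

**Definition 1.1.** A *class* is a collection of multifunctions as above, in all dimensions, which contains the single-valued Lipschitz ones and is closed under finite unions, products and compositions.

**Definition 1.2.** Let $\partial$ assign to each $F:\mathbb R^n\to2^{\mathbb R^m}$ in a class a nonempty set $\partial F\subseteq L(\mathbb R^n,\mathbb R^m)$.

(i) $\partial$ is a *calculus* if

- (N) $\partial f\subseteq Jf$ for single-valued Lipschitz $f$;
- (P) $\partial(F\times G)\subseteq\partial F\times\partial G$;
- (C) $\partial(G\circ F)\subseteq\overline{\mathrm{co}}(\partial G\circ\partial F)$.

(ii) $\partial$ is a *weak calculus* if it satisfies (N), (P) and

- (W) $\partial(G\circ F)v\subseteq\overline{\mathrm{co}}\big((\partial G\circ\partial F)v\big)$ for every $v$.

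(iii) A calculus is *full* if each $\partial F$ is a compact convex strong approximation of $F$, equality holds in (N), $\partial(F\cup G)\subseteq\mathrm{co}(\partial F\cup\partial G)$, and $F\subseteq G$ implies $\partial F\subseteq\partial G$.

Every calculus is a weak calculus, and (N) gives $\partial P=\{P\}$ for linear $P$. A full calculus obeys the intersection rule $\partial(F\cap G)\subseteq\partial F\cap\partial G$ whenever $F\cap G$ belongs to the class.

For arbitrary strong approximations the intersection rule, Proposition 2.6(ii) of [12], is not valid.

**Example 1.3.** Let $F_1(x)=F_2(x)=\{\min(|x_1|,|x_2|)\}$ on $\mathbb R^2$. Both $[-1,1]\times\{0\}$ and $\{0\}\times[-1,1]$ are strong approximations. Their intersection $\{0\}$ is not.

**Remark 1.4.** One may try to save the rule by admitting, for each $F$, only some nonempty family $\mathcal A(F)$ of compact convex strong approximations. Suppose that Clarke's Jacobians are admitted, that products and convexified compositions of admitted sets are admitted, and that each $\mathcal A(F)$ is closed under finite intersections. By compactness, $\partial F:=\bigcap\mathcal A(F)$ is nonempty and each of its neighborhoods contains a member of $\mathcal A(F)$. Hence $\partial$ is a calculus. Our nonexistence theorems therefore exclude every repair of this kind on the classes concerned.

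## 2. Calculus for finite-valued multifunctions

Let $\mathcal F$ be the class of Lipschitz multifunctions with finite values. Call $F$ *weighted* if, for some $q$, the set $F(x)$ consists of the entries of an unordered $q$-tuple which is a Lipschitz function of $x$ for the distance
$$\min_\sigma\max_i\|y_i-y'_{\sigma(i)}\|,$$
where $\sigma$ runs over the permutations. These are the supports of the Lipschitz multiple-valued functions of [2, 5]. They form a class $\mathcal W\subseteq\mathcal F$: a union uses $q+q'$ entries, and a product or composition uses $qq'$.

Every Lipschitz multifunction with at most two values is weighted. Indeed, count a single value twice and note that for pairs the above distance equals the Hausdorff distance.

We begin with a standard averaging fact. Cubes are closed and parallel to the axes.

**Proposition 2.1.** *Let $f$ be Lipschitz on an open convex set $U\subseteq\mathbb R^n$, with $f'\in M$ almost everywhere, where $M$ is compact and convex.*

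(i) *If $T\subseteq U$ is a cube of side $\ell$ and $a$ is an affine mapping with linear part $P$, then*
$$\mathrm{dist}(P,M)\le 2n\ell^{-1}\max_T\|f-a\|.$$
*In particular, $f'(x)\in M$ wherever $f'(x)$ exists.*

(ii) *$f(x)-f(x')\in M(x-x')$ for all $x,x'\in U$.*

**Proof.** (i) The mean of $f'$ over $T$ lies in $M$. The mean of each partial derivative of $f-a$ has norm at most $2\ell^{-1}\max_T\|f-a\|$. For the last assertion let $T$ shrink to $x$.

(ii) Integrate along almost every small translate of the segment and pass to the limit. □

Let $F$ be finite-valued and Lipschitz, and let $y\in F(x)$. A linear $P$ is the *derivative of $F$ at $(x,y)$* if, for some neighborhood $V$ of $y$,
$$F(x+h)\cap V\subseteq y+Ph+o(\|h\|)B.$$
The left side is nonempty for small $h$. So $F(x+h)$ contains points $y+Ph+o(\|h\|)$, and $P$ is the only linear mapping with this property. We call $x$ *regular* if the derivative exists at $(x,y)$ for every $y\in F(x)$. Put
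$$D(F,U)=\overline{\mathrm{co}}\{\text{derivatives of }F\text{ at }(x,y):x\in U\text{ regular},\ y\in F(x)\},\qquad \partial F=\bigcap_UD(F,U).\tag{2.1}$$

For weighted $F$ the next statement is contained in Almgren's version of Rademacher's theorem [2, 5].

**Proposition 2.2.** *For a finite-valued Lipschitz $F$, almost every point is regular, and the graph of $F$ is covered by countably many graphs of Lipschitz mappings.*

**Proof.** Consider a finite family of rational balls $V_1,\dots,V_q$ whose mutual distances exceed all their diameters. Let $Z$ be the set of $x$ for which $F(x)$ consists of exactly one point $f_i(x)$ of each $V_i$. Countably many such sets cover the domain.

For $x,x'\in Z$, the point of $F(x')$ nearest to $f_i(x)$ is $f_i(x')$. Thus $f_i$ is Lipschitz on $Z$ and has a Lipschitz extension to $\mathbb R^n$. Almost every $x\in Z$ is a point of differentiability of all the $f_i$ and a density point of $\mathrm{cl}Z$. At such a point $\mathrm{dist}(x+h,Z)=o(\|h\|)$. Since $F$ is Lipschitz, $F(x+h)$ is within $o(\|h\|)$ of $\{f_i(x)+f_i'(x)h:1\le i\le q\}$. □

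**Proposition 2.3.** *Let $H_k$ and $H$ be finite-valued and Lipschitz on an open ball, with $H_k\to H$ uniformly. Let $M$ be compact and convex. Assume that, for each $k$ and almost every $x'$, all derivatives of $H_k$ over $x'$ lie in $M$. If $R$ is the derivative of $H$ at $(x,z)$, then $Rv\in Mv$ for all $v$. If all the $H_k$ are weighted, then $R\in M$.*

**Proof.** Choose $\varepsilon>0$ such that $H(x)$ has no other point within $3\varepsilon$ of $z$. For $x'$ in a small ball about $x$ and large $k$, the set $H_k(x')$ is within $\varepsilon/2$ of $H(x)$. Let $C_k(x')$ be its part within $\varepsilon/2$ of $z$. The remaining points are at distance at least $5\varepsilon/2$ from $z$, so $C_k$ is Lipschitz. If $T_\ell$ is the cube of side $\ell$ centered at $x$, then
$$\limsup_{k\to\infty}\ \sup\{\|y-z-R(x'-x)\|:x'\in T_\ell,\ y\in C_k(x')\}=o(\ell).\tag{2.2}$$

For a linear functional $\varphi$, the function $m_k=\max\varphi(C_k(\cdot))$ is Lipschitz. At a regular point $x'$, let $P$ be the derivative of $H_k$ at a maximizer. Then
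$$m_k(x'+h)\ge m_k(x')+\varphi(Ph)+o(\|h\|).$$
Hence $m_k'\in\varphi\circ M$ almost everywhere. By (2.2) and Proposition 2.1(i), $\varphi\circ R\in\varphi\circ M$. As $\varphi$ is arbitrary, separation gives $Rv\in Mv$.

If $H_k$ is weighted, the number of entries of its tuple lying in $C_k(x')$ is constant on the small ball. Their mean $b_k(x')\in\mathrm{co}\,C_k(x')$ is Lipschitz. At a regular point, $b_k'$ is the average of the derivatives at these entries. Thus $b_k'\in M$ almost everywhere, and (2.2) with Proposition 2.1(i) gives $R\in M$. □

**Theorem 2.4.** (Existence). *Formula (2.1) defines a weak calculus on $\mathcal F$ whose values are compact convex strong approximations. Its restriction to $\mathcal W$ is a full calculus. In particular, the class generated by the Lipschitz multifunctions with at most two values has a full calculus.*

**Proof.** The sets $D(F,U)$ are nonempty, compact and convex. They decrease to $\partial F$, and hence converge to it in the Hausdorff distance. Equality in (N) is immediate. A regular point of $F\times G$ is regular for both factors, and the derivatives there are pairs of derivatives. This gives (P).

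As in the preceding proof, $\max\varphi(F(\cdot))$ has its derivative in $\varphi\circ D(F,U)$ almost everywhere on $U$. It vanishes at $0$. Proposition 2.1(ii) and separation give $F(x)\subseteq D(F,U)x$ on $U$. Therefore $\partial F$ is a strong approximation.

For the chain rule, take balls with $F(U)\subseteq\frac12U'$ and put
$$M=\mathrm{co}\big(D(G,U')\circ D(F,U)\big),\qquad H_a(x)=G(F(x)+a).$$
Apply Fubini's theorem to each of the countably many mappings in Proposition 2.2. For almost every small $a$, almost every $x\in U$ is regular for $F$ and has all points of $F(x)+a$ regular for $G$. Every derivative of $H_a$ over such an $x$ is a composition of derivatives of $G$ and $F$, so it lies in $M$.

Let $a\to0$ through these values. Proposition 2.3 gives $D(G\circ F,U)v\subseteq Mv$ for all $v$. For weighted $F$ and $G$ it gives
$$D(G\circ F,U)\subseteq\mathrm{co}\big(D(G,U')\circ D(F,U)\big).\tag{2.3}$$
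Shrinking the balls proves (W) on $\mathcal F$ and (C) on $\mathcal W$.

Finally, at common regular points each derivative of $F\cup G$ is a derivative of $F$ or of $G$. If $F\subseteq G$, each derivative of $F$ at such a point is one of $G$. On $\mathcal W$, Proposition 2.3 with a constant sequence removes the exceptional null set and yields the last two rules. □

**Example 2.5.** On $\mathbb C=\mathbb R^2$, the multifunction $F(x)=\{y:y^2=|x|x\}$ is Lipschitz and has at most two values. It has no continuous selection near $0$. So Theorem 2.4 covers multifunctions which are not unions of single-valued Lipschitz mappings.

## 3. Nonexistence for three-valued multifunctions

The obstruction comes from the two sets
$$Y_-=\{(1,1,-1),(1,0,0),(0,1,0)\},\qquad Y_+=\{(1,0,-1),(0,1,-1),(0,0,0)\}.$$
They have the same projection on each coordinate axis. However, the sum of the coordinates is $1$ on $Y_-$ and $0$ on $Y_+$. We use this to build a periodic three-valued vector field with divergence $1$ on every branch. No single-valued periodic field has this property.

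Let $D=(\frac12,\frac12)+\mathbb Z^2+\frac18B\subseteq\mathbb R^2$.

**Proposition 3.1.** *There exist smooth $\mathbb Z^2$-periodic vector fields $A_0,\dots,A_3$ on $\mathbb R^2$, a Lipschitz multifunction $S_0:\mathbb R^2\to2^{[-1,1]^3}$ with at most three values, and $r\in(0,\frac1{20})$ with the following properties.*

(a) *$S_0=\{0\}$ outside $D$, and $\mathrm{supp}A_i+rB\subseteq D$ for $i=1,2,3$.*

(b) *If $\|\xi'-\xi\|\le r$, then $S_0(\xi')$ and $S_0(\xi)$ have the same projection on the coordinates in $I(\xi)=\{i\in\{1,2,3\}:\xi\in\mathrm{supp}A_i\}$.*

(c) *$\mathrm{div}A_0(\xi)+\sum_{i=1}^3y_i\,\mathrm{div}A_i(\xi)=1$ for all $\xi$ and all $y\in S_0(\xi)$.*

**Proof.** We first work with compact supports. For $i=1,2,3$, let $\gamma_i$ be the polygonal path from $p_-=(-1,0)$ through $(0,i)$ to $p_+=(1,0)$. Let $\beta$ be smooth, supported in $rB$ and of integral $1$. Put
$$A_i(\xi)=\int\beta(\xi-\gamma_i(s))\gamma_i'(s)\,ds,\qquad\rho_\pm=\beta(\cdot-p_\pm).$$
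Then $\mathrm{div}A_i=\rho_--\rho_+$ for each $i$.

The paths meet only at their endpoints. So for small $r$ there are compactly supported Lipschitz functions $d_i:\mathbb R^2\to[0,1]$, equal to $1$ on $\mathrm{supp}A_i+rB$, whose supports are pairwise disjoint within the strip $|\xi_1|\le\frac12$. Define
$$S_0(\xi)=\begin{cases}\{(d_i(\xi)y_i)_{i=1}^3:y\in Y_-\},&\xi_1\le\frac12,\\ \{(d_i(\xi)y_i)_{i=1}^3:y\in Y_+\},&\xi_1\ge-\frac12.\end{cases}$$
At each point of the strip at most one $d_i$ is nonzero, so the two formulas agree there. Hence $S_0$ is Lipschitz.

If $\|\xi'-\xi\|\le r$, one formula applies at both points, and $d_i(\xi)=d_i(\xi')=1$ for $i\in I(\xi)$. This proves (b). The coordinate sums of $Y_\pm$ give
$$\sum_{i=1}^3y_i\,\mathrm{div}A_i(\xi)=\rho_-(\xi)\qquad(y\in S_0(\xi)),$$
because $\rho_+=0$ on the first half-plane and $\rho_-=0$ on the second.

Now shrink and translate the construction, and shrink $r$ with it, so that all supports lie in the disc of radius $\frac18$ about $(\frac12,\frac12)$. Multiply the $A_i$ by a common constant so that the new $\rho_-$ has integral $1$, and repeat everything periodically. The function $1-\rho_-$ has mean zero on the torus, so it is the Laplacian of a smooth periodic function $u$. Take $A_0=\nabla u$. □

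We know nothing about the set which a calculus would assign to a multifunction built from $S_0$. To eliminate this unknown set we use three copies of the variable. Write $X=(x^1,x^2,x^3)\in\mathbb R^9$, where $x^j=(\xi^j,t^j)\in\mathbb R^2\times\mathbb R$. Put $\pi_jX=x^j$ and $\Delta x=(x,x,x)$.

**Proposition 3.2.** *There exist a Lipschitz $S:\mathbb R^3\to2^{\mathbb R^3}$ with at most three values and $S(0)=\{0\}$, and a single-valued Lipschitz $g:\mathbb R^9\times\mathbb R^3\to L(\mathbb R^9,\mathbb R^2)$, such that*

(i) *$g(X,y)=0$ when $t^1=0$;*

(ii) *every $Q\in Jg$ satisfies $Q(u,0)v=Q(v,0)u$ for all $u,v\in\mathbb R^9$;*

(iii) *the set $\Phi(X)=\{g(X,y):y\in S(x^j)\}$ does not depend on $j\in\{1,2,3\}$;*

(iv) *for $x=(\xi,t)$ and $y\in S(x)$, the $2\times3$ matrix $(b_{il})$ of $g(\Delta x,y)\circ\Delta$ satisfies $b_{11}+b_{22}=t$.*

**Proof.** Choose a smooth $\chi$ on $\mathbb R$, supported in $\{\frac23\le|t|\le\frac32\}$, with $\sum_{k\in\mathbb Z}\chi(2^kt)=1$ for $t\ne0$. Choose a Lipschitz $\tilde\chi$ equal to $1$ on $\{\frac35\le|t|\le\frac85\}$ and to $0$ outside $\{\frac12<|t|<2\}$. Set
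$$S(\xi,t)=\sum_{k\in\mathbb Z}2^{-k}\tilde\chi(2^kt)S_0(2^k\xi).$$
The $k$th term is $\{0\}$ outside
$$O_k=\{(\xi,t):2^k\xi\in D,\ \tfrac12<2^k|t|<2\}.$$
These sets are pairwise disjoint. For indices differing by at least $2$ this follows from the condition on $t$, and for consecutive indices from $D\cap\frac12D=\emptyset$. The terms have a common Lipschitz constant. Hence $S$ is Lipschitz and has at most three values.

Let $\zeta$ be smooth on $\mathbb R^3$, supported in $rB$, with $\zeta(0)=1$. Let $\kappa(s)=\max(-1,\min(1,s))$. For $i=0,\dots,3$ put
$$\Psi_i(X)=\zeta(x^2-x^1)\,\zeta(x^3-x^1)\,t^1\chi(t^1)\,A_i(\xi^1),$$
and define
$$\psi(X,y)=\sum_k4^{-k}\Big(\Psi_0(2^kX)+\sum_{i=1}^3\kappa(2^ky_i)\Psi_i(2^kX)\Big),$$
$$g(X,y)=\sum_k2^{-k}\Big(\Psi_0'(2^kX)+\sum_{i=1}^3\kappa(2^ky_i)\Psi_i'(2^kX)\Big).$$
Each $\Psi_i'$ is bounded and Lipschitz, so the terms of $g$ have a common Lipschitz constant. At each point at most two of them are nonzero. Thus $g$ is Lipschitz, and (i) is clear.

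Off the hyperplane $t^1=0$, the function $\psi$ is smooth in $X$ and $g$ is its derivative in $X$. Symmetry of second derivatives and Proposition 2.1(i) give (ii).

To prove (iii), fix $X$. If $\Psi_i'(2^kX)=0$ for all $k$ and all $i\ge1$, then $g(X,y)$ does not depend on $y$. Otherwise, for any $k$ and $i\ge1$ with $\Psi_i'(2^kX)\ne0$,
$$2^k\xi^1\in\mathrm{supp}A_i,\qquad\tfrac23\le2^k|t^1|\le\tfrac32,\qquad2^k\|x^j-x^1\|\le r\quad(j=2,3).$$
By (a), all three points $x^j$ lie in $O_k$, and $\tilde\chi(2^kt^j)=1$. So $k$ is unique and $S(x^j)=2^{-k}S_0(2^k\xi^j)$. Moreover, $g(X,y)$ depends on $y$ only through the coordinates in $I(2^k\xi^1)$. Now (b) gives (iii).

For $t=0$, assertion (iv) follows from (i). For $t\ne0$, the matrix $(b_{il})$ is the derivative of $x\mapsto\psi(\Delta x,y)$ with $y$ fixed. Therefore
$$b_{11}+b_{22}=\sum_kt\chi(2^kt)\Big(\mathrm{div}A_0(2^k\xi)+\sum_{i=1}^3\kappa(2^ky_i)\,\mathrm{div}A_i(2^k\xi)\Big).$$
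Consider $k$ with $\chi(2^kt)\ne0$. If $x\in O_k$, then $2^ky\in S_0(2^k\xi)$ and the bracket equals $1$ by (c). If $x\notin O_k$, then $2^k\xi\notin D$ and the bracket equals $1$ by (a) and (c). The sum is therefore $t$. □

**Theorem 3.3.** (Nonexistence for Three Values). *No assignment of nonempty sets $\partial F$ to the Lipschitz multifunctions with at most three values satisfies* (N), (P) *and* (C), *even if* (P) *and* (C) *are required only when one of the two factors is single-valued. In particular, no class containing all these multifunctions has a calculus.*

**Proof.** Suppose that $\partial$ is such an assignment. All multifunctions below are Lipschitz and have at most three values.

We first show that
$$R(u)v=R(v)u\qquad(R\in\partial\Phi,\ u,v\in\mathbb R^9).\tag{3.1}$$
It is enough to take coordinate vectors $u,v$. There are three blocks of variables, so $\pi_ju=\pi_jv=0$ for some $j$. By Proposition 3.2(iii),
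$$\Phi=g\circ\Gamma_j,\qquad\Gamma_j=\mathrm{id}\times(S\circ\pi_j).$$
By (C), each element of $\partial(S\circ\pi_j)$ vanishes at $u$ and $v$. By (P), each element of $\partial\Gamma_j$ then maps $u$ to $(u,0)$ and $v$ to $(v,0)$. In view of (N) and Proposition 3.2(ii), every $R\in\partial g\circ\partial\Gamma_j$ satisfies $R(u)v=R(v)u$. This linear condition passes to the closed convex hull, which proves (3.1).

For $b\in L(\mathbb R^9,\mathbb R^2)$, let $(b_{il})$ be the matrix of $b\circ\Delta$, and put
$$\Lambda b=(-b_{13},-b_{23},b_{11}+b_{22}),\qquad E=\Lambda\circ\Phi\circ\Delta:\mathbb R^3\to2^{\mathbb R^3}.$$
For $R\in\partial\Phi$, let $h_{ilm}$ be the $i$th component of $R(\Delta e_m)\Delta e_l$. By (3.1), $h_{ilm}=h_{iml}$. Hence
$$\mathrm{tr}(\Lambda R\Delta)=-h_{131}-h_{232}+h_{113}+h_{223}=0.$$
Two applications of (C) show that every $P\in\partial E$ has trace zero.

By Proposition 3.2(iv), $E$ is the product of a multifunction into $\mathbb R^2$ and the linear function $(\xi,t)\mapsto t$. So (P) gives $P_{33}=1$, and consequently
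$$P_{11}+P_{22}=-1\qquad(P\in\partial E).\tag{3.2}$$

Let $\iota\xi=(\xi,0)$. By Proposition 3.2(i), $E\circ\iota$ is the zero mapping. Thus (N) and (C) give $0\in\overline{\mathrm{co}}(\partial E\circ\iota)$, contradicting (3.2). □

**Remark 3.4.** (i) Only affine conditions were passed through (C). So the theorem remains true if the closed convex hull in (C) is enlarged to the affine hull. Neither boundedness of $\partial F$ nor the approximation property was used.

(ii) By Theorem 2.4, the number three cannot be lowered, and (C) cannot be replaced by (W).

## 4. Multifunctions with infinite values

When the values contain intervals, even the weak rule fails. The reason is that a slanted edge can be moved either horizontally or vertically with the same result. Write $s_+=\max(s,0)$.

**Proposition 4.1.** *Let $\partial$ be a weak calculus on a class containing $H(t)=[0,\tau(t)]$, where $\tau:\mathbb R\to[0,\infty)$ is Lipschitz and $\tau(0)=0$. Then $\partial H=\{0\}$.*

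**Proof.** Put $\Gamma(s,t)=\{\tau(s)\}\times H(s)\times H(s)\times\{\tau(t)\}$. The first three factors do not depend on $t$. So (W) and (P) give $(\partial\Gamma)e_2\subseteq\mathbb Re_4$. Define
$$g_1(a,y_1,y_2,b)=(a,\min(y_1,a+b-y_2),y_2),$$
$$g_2(a,y_1,y_2,b)=(a,y_1,\min(y_2,a+b-y_1)).$$
Both $g_1\circ\Gamma$ and $g_2\circ\Gamma$ are equal to
$$G(s,t)=\{(\tau(s),y_1,y_2):0\le y_1,y_2\le\tau(s),\ y_1+y_2\le\tau(s)+\tau(t)\}.$$
Only the second component of $g_1$, and only the third component of $g_2$, depends on $b$. By (N) and (W),
$$(\partial G)e_2\subseteq\mathbb R(0,1,0)\cap\mathbb R(0,0,1)=\{0\}.$$

Composing $G$ with $(a,y_1,y_2)\mapsto(y_1+y_2-a)_+$ gives
$$G_0(s,t)=[0,\min(\tau(s),\tau(t))].$$
Hence $(\partial G_0)e_2=\{0\}$. Since $G_0(s,t)=G_0(t,s)$, rule (W) also gives $(\partial G_0)e_1=\{0\}$. Thus $\partial G_0=\{0\}$. The identity $H(t)=G_0(t,t)$ completes the proof. □

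**Theorem 4.2.** (Nonexistence for Intervals). (i) *No class containing $I(t)=[0,1]t$ has a weak calculus.*

(ii) *If a class has a weak calculus consisting of strong approximations, then for each member $F$ the supremum of the diameters of the connected subsets of $F(x)$ is $o(\|x\|)$. In particular, every convex-valued member satisfies $\mathrm{diam}F(x)=o(\|x\|)$.*

**Proof.** (i) The class contains $H(t)=I(t_+)$, and $\partial H=\{0\}$ by Proposition 4.1. From $I(t)=H(t)-H(-t)$, rules (P) and (W) give $\partial I=\{0\}$. From $I(t)=t-I(t)$ they then give $\partial I=\{1\}$, a contradiction.

(ii) Suppose not. Then there are $c>0$, points $x_k\to0$ with $r_k=\|x_k\|>0$, a coordinate functional $\varphi$ and numbers $a_k$ such that
$$[a_k,a_k+cr_k]\subseteq\varphi(F(x_k)).$$
By calmness, $a_k=O(r_k)$. We may assume $r_{k+1}\le r_k/8$.

Put $\sigma(t)=x_k$ and $a(t)=a_k$ on $[r_k/2,2r_k]$. Interpolate affinely between these intervals, and use the value $0$ for $t\le0$. Let $\tau$ be the tent of height $cr_k$ at $r_k$ on each of these intervals, and $0$ elsewhere. All three functions are Lipschitz near $0$. The class therefore contains
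$$H(t)=\{\min((\varphi(y)-a(t))_+,\tau(t)):y\in F(\sigma(t))\}=[0,\tau(t)].$$
By Proposition 4.1, $\partial H=\{0\}$. This is not a strong approximation, since $\tau(r_k)=cr_k$. □

We now locate the threshold between finite sets and intervals. For a nonempty compact $K\subseteq L(\mathbb R^n,\mathbb R^m)$, let $F_K(x)=Kx$, and let $\mathcal C_K$ be the smallest class containing $F_K$. The following proposition shows that a sufficiently thin family of branches accounts for the derivatives of all Lipschitz selections. Its proof uses the usual counting argument for porous sets.

**Proposition 4.3.** *Let $U\subseteq\mathbb R^n$ be an open ball, $\Omega$ a compact metric space of Hausdorff dimension zero, and $f:U\times\Omega\to\mathbb R^m$ Lipschitz. Let $M$ be the closed convex hull of all derivatives of the mappings $f(\cdot,\omega)$. If $s$ is Lipschitz and $s(x)\in f(x,\Omega)$ on $U$, then $s'(x)\in M$ wherever $s'(x)$ exists.*

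**Proof.** By Proposition 2.1(i), it suffices to prove this almost everywhere. If that fails, a countable decomposition gives $c>0$, a cube $T_0\subseteq U$ of side $\ell_0$, and a set $Z\subseteq T_0$ of positive outer measure such that, for $x\in Z$ and $x'\in T_0$,
$$\mathrm{dist}(s'(x),M)\ge4nc,\qquad\|s(x')-s(x)-s'(x)(x'-x)\|\le c\|x'-x\|_\infty.$$
Put $u_\omega=f(\cdot,\omega)-s$. Let $L$ be a common Lipschitz constant of these mappings for $\|\cdot\|_\infty$, and also a Lipschitz constant of $f$ in $\omega$. Fix an integer $N\ge\max(2,2L/c)$.

Let $T\subseteq T_0$ be a cube of side $\ell$ containing a point $x\in Z$. Apply Proposition 2.1(i) to $f(\cdot,\omega)$ and the affine mapping tangent to $s$ at $x$. It gives $\max_T\|u_\omega\|\ge2c\ell-c\ell=c\ell$. So $\|u_\omega\|\ge c\ell/2$ throughout one of the $N^n$ equal subcubes of $T$.

Let $Z(\omega,d)=\{x\in Z:\|u_\omega(x)\|\le d\}$. If $d<c\ell_0N^{-j}/2$, repeated subdivision covers this set by at most $(N^n-1)^{j+1}$ cubes of side $\ell_0N^{-j-1}$. Define $\alpha>0$ by $N^{-\alpha}=1-N^{-n}$. Then the outer measure of $Z(\omega,d)$ is at most $Cd^\alpha$, with $C$ independent of $\omega$ and $d$.

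Cover $\Omega$ by balls with centers $\omega_i$ and radii $d_i$ such that $\sum_id_i^\alpha$ is as small as we please. Since $s$ is a selection, $Z\subseteq\bigcup_iZ(\omega_i,Ld_i)$. Hence $Z$ is null, a contradiction. □

We also need two facts about the Hausdorff dimension of compact subsets of Euclidean spaces [13, Chapters 8 and 9]. First, $\dim_H(A\times A')\ge\dim_HA+\dim_HA'$. Second, if $\dim_HA>1$, the orthogonal projection of $A$ on almost every line has positive length.

**Theorem 4.4.** (Dimension Criterion). *For a nonempty compact $K\subseteq L(\mathbb R^n,\mathbb R^m)$ the following are equivalent.*

(i) *$\mathcal C_K$ has a full calculus with $\partial F_K=\mathrm{co}K$.*

(ii) *$\mathcal C_K$ has a weak calculus.*

(iii) *Every Cartesian power $K^j$ has Hausdorff dimension zero.*

**Proof.** Clearly (i) implies (ii).

Suppose that (iii) fails. The set $K$ embeds linearly in $A=Ke_1\times\dots\times Ke_n$. By the two facts just recalled, some linear image $E\subseteq\mathbb R$ of some power of $A$ has length $|E|>0$. Since $tA=F_K(te_1)\times\dots\times F_K(te_n)$, the multifunction $t\mapsto tE$ belongs to $\mathcal C_K$.

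The function $\theta(y)=|E\cap(-\infty,y]|/|E|$ is Lipschitz and maps $E$ onto $[0,1]$. Its derivative has bounded support. Therefore the function
$$g(t,y)=\begin{cases}t\,\theta(y/t),&t>0,\\0,&t\le0,\end{cases}$$
is Lipschitz. So $\mathcal C_K$ contains $H(t)=g(t,tE)=[0,t_+]$, and hence $I(t)=H(t)-H(-t)$. By Theorem 4.2(i), statement (ii) fails.

Now assume (iii). Each $F\in\mathcal C_K$ can be written near $0$ as $F(x)=f(x,\Omega)$, where $f$ is Lipschitz, $f(0,\cdot)=0$ and $\Omega=K^j\times\{0,1\}^l$. Indeed, the generators have this form. Products and compositions use $\Omega\times\Omega'$, and unions use $\Omega\times\Omega'\times\{0,1\}$. All these parameter sets have Hausdorff dimension zero.

Let $D^*(F,U)$ be the closed convex hull of the derivatives of all Lipschitz selections of $F$ on $U$. This set depends only on $F$ and $U$. By Proposition 4.3, for every representation as above and all small $U$,
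$$D^*(F,U)=\overline{\mathrm{co}}\bigcup_{\omega\in\Omega}D(f(\cdot,\omega),U).\tag{4.1}$$
These sets are nonempty, compact and convex, and they decrease with $U$. Let $\partial F$ be their intersection.

Monotonicity in $F$ and equality in (N) follow from the definition. Formula (4.1) gives (P), the union rule and $\partial F_K=\mathrm{co}K$. If $G(y)=g(y,\Omega')$, apply (2.3) to each mapping $g(f(\cdot,\omega),\omega')$. By (4.1),
$$D^*(G\circ F,U)\subseteq\mathrm{co}\big(D^*(G,U')\circ D^*(F,U)\big)$$
whenever the balls are small and $F(U)\subseteq\frac12U'$. Shrinking the balls gives (C). Finally, Proposition 2.1(ii) gives $F(x)\subseteq D^*(F,U)x$ on $U$, so $\partial F$ is a strong approximation. □

Condition (iii) holds for every countable compact $K$. The last example shows that it also holds for some uncountable sets, and that it cannot be reduced to $\dim_HK=0$.

**Example 4.5.** For $\nu=0,1$, let $E_\nu$ consist of the sums $\sum_{i\ge1}\varepsilon_i2^{-i}$ with $\varepsilon_i\in\{0,1\}$, where $\varepsilon_i=0$ unless $k!\le i<(k+1)!$ for some $k\ge1$ with $k\equiv\nu\pmod2$.

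For $k\not\equiv\nu$, the set $E_\nu$ is covered by $2^{k!}$ intervals of length $2^{1-(k+1)!}$. So all its powers have Hausdorff dimension zero. By Theorem 4.4, each of $\mathcal C_{E_0}$ and $\mathcal C_{E_1}$ has a full calculus.

On the other hand, $E_0+E_1=[0,1]$. By Theorem 4.2, no class containing both $\mathcal C_{E_0}$ and $\mathcal C_{E_1}$ has even a weak calculus. Thus there is no largest class with a calculus. Moreover, $K=E_0\cup E_1$ has Hausdorff dimension zero while $\dim_HK^2\ge1$, so $\mathcal C_K$ has no weak calculus.

## REFERENCES

[1] K. Allali, T. Amahroq, Second-order approximations and primal and dual necessary optimality conditions, *Optimization* **40**(1997), 229-246.

[2] F. J. Almgren, *Almgren's Big Regularity Paper*, World Scientific, River Edge, 2000.

[3] R. Bott, On the third symmetric potency of $S_1$, *Fundamenta Mathematicae* **39**(1952), 264-268.

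[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[5] C. De Lellis, E. Spadaro, $Q$-valued functions revisited, *Memoirs of the American Mathematical Society* **211**(2011), no. 991.

[6] D. Handel, Some homotopy properties of spaces of finite subsets of topological spaces, *Houston Journal of Mathematics* **26**(2000), 747-764.

[7] C. Imbert, Support functions of the Clarke generalized Jacobian and of its plenary hull, *Nonlinear Analysis* **49**(2002), 1111-1125.

[8] A. D. Ioffe, Nonsmooth analysis: differential calculus of nondifferentiable mappings, *Transactions of the American Mathematical Society* **266**(1981), 1-56.

[9] J. Jezierski, An example of finitely-valued fixed point free map, *Zeszyty Naukowe Instytutu Matematyki Uniwersytetu Gdańskiego* **6**(1987), 87-93.

[10] A. Jourani, L. Thibault, Approximations and metric regularity in mathematical programming in Banach space, *Mathematics of Operations Research* **18**(1993), 390-401.

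[11] P. Q. Khanh, N. D. Tuan, Optimality conditions without continuity in multivalued optimization using approximations as generalized derivatives, cited as [22] in [12].

[12] P. Q. Khanh, N. M. Tung, Approximations as generalized derivatives: calculus and optimality conditions in multivalued optimization, manuscript.

[13] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge, 1995.

[14] B. O'Neill, Induced homology homomorphisms for set-valued maps, *Pacific Journal of Mathematics* **7**(1957), 1179-1184.

[15] C. H. J. Pang, Generalized differentiation with positively homogeneous maps: applications in set-valued analysis and metric regularity, arXiv:0907.5439.

[16] H. J. Sussmann, Warga derivate containers and other generalized differentials, *Proceedings of the 41st IEEE Conference on Decision and Control*, 2002.
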